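\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\nmu}[1]{\|#1\|_{L_2(\mu)}}

\title{Quadratic Gating Mixture of Deep Experts:\\ Parametric Rates without Strong Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convergence rates for quadratic gating mixtures of experts (MoE) are known under a strong identifiability condition on the experts. That condition fails for linear experts, and also for every network with a dense first layer. We show that it can be dropped, because the quadratic gate itself separates the experts. For almost every gate, we prove that the regression error is equivalent to an explicit Voronoi loss. The experts may be linear, or sigmoid, tanh, softplus or SiLU networks of any depth and width, or two-layer GELU networks in dimension at least three. Their parameters need not be identifiable. Consequently, least squares recovers every expert function at the optimal rate $n^{-1/2}$, without a logarithmic factor, once the fitted experts in each Voronoi cell are pooled. With $N^*$ true experts, the equivalence holds for up to $2N^*-2$ fitted experts, and this threshold is sharp. The result covers every nondegenerate self-attention row, and it is false for linear gating.
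\end{abstract}

\section{Introduction}

A mixture of experts (MoE) \cite{jacobs} combines several regression functions, called experts, with weights that depend on the input. Under quadratic gating, the output at $x\in\R^d$ is
\begin{equation}\label{eq:model}
f_G(x)=\frac{\sum_i g_i(x)\,\E(x,\eta_i)}{\sum_i g_i(x)},\qquad g_i(x)=\exp(x^\top A_ix+b_i^\top x+c_i).
\end{equation}
Akbarian, Nguyen, Han and Ho \cite{source} observed that a row of self-attention has this form, and studied least squares estimation with too many fitted experts.

Their main result \cite[Theorem 3.3]{source} bounds a Voronoi loss $\Loss_1$ by the regression error. Suppose that $m\ge2$ fitted atoms approach one true atom. Up to logarithms, the bound gives the rates $n^{-1/\bar r(m)}$ for $A$, $n^{-1/(2\bar r(m))}$ for $b$, and $n^{-1/4}$ for the expert. Here $\bar r(m)$ is the order of a polynomial system of Ho and Nguyen \cite{honguyen}. Zhang and Zhang \cite{zhang} recently proved that $\bar r(m)=2m$.

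This settles the exponents, but the hypothesis remains restrictive. The theorem assumes \emph{poly-strong identifiability}, that is, linear independence of a range of functions $x^\nu\partial_\eta^\gamma\E$. If an expert has a first-layer unit with input $\beta_1^\top x+\beta_0$, the chain rule gives
\begin{equation}\label{eq:pde}
\frac{\partial\E}{\partial\beta_1^{(u)}}=x^{(u)}\frac{\partial\E}{\partial\beta_0},\qquad
x^{(v)}\frac{\partial\E}{\partial\beta_1^{(u)}}=x^{(u)}\frac{\partial\E}{\partial\beta_1^{(v)}}.
\end{equation}
The first identity is used in \cite{source} to exclude linear experts. However, it holds whatever follows the first layer, and for $d\ge2$ the second identity does the same job without a bias. Thus no network with a dense first layer is poly-strongly identifiable. This includes the ReLU and GELU examples proposed in \cite{source}.

\begin{table}[ht]
\centering\small
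\caption{Rates when $m\ge2$ atoms fit one true atom. Pooled quantities are averages over a Voronoi cell.}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
 & \cite{source} with \cite{zhang} & This paper\\\hline
Experts & poly-strongly identifiable & linear, deep smooth networks, two-layer GELU\\\hline
Expert function & $\widetilde O_P(n^{-1/4})$ & $O_P(n^{-1/2})$, pooled\\\hline
$A_j^*$ & $\widetilde O_P(n^{-1/(2m)})$ & $O_P(n^{-1/(2m)})$; pooled, $O_P(n^{-1/2})$\\\hline
$b_j^*$ & $\widetilde O_P(n^{-1/(4m)})$ & $O_P(n^{-1/(4m)})$; pooled, $O_P(n^{-1/2})$\\\hline
Bound on the loss & one-sided, pointwise & two-sided, locally uniform\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Contributions.} We use the growth of the gate in place of strong identifiability. Along a ray, a smooth network and its parameter derivatives grow or decay at most exponentially. They therefore cannot imitate a ratio of two quadratic gates. We turn this observation into a Lipschitz stability bound, with three consequences.

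\medskip\noindent\textbf{1. An exact loss for deep experts.} Theorem~\ref{thm:main} determines the regression error up to constants. It allows arbitrary linear relations among the derivatives of the expert, such as \eqref{eq:pde} or those caused by idle and duplicated units. For single-neuron experts we also recover the full bound on $\Loss_1$, and for deep ReLU networks we obtain the gating rates.

\medskip\noindent\textbf{2. The effect of over-specification.} The equivalence holds for $N\le2N^*-2$ fitted experts and can fail at $N=2N^*-1$. For every fixed $N$, all experts and gates can still be estimated at rate $n^{-1/2}$ (Theorem~\ref{thm:anyN}).

\medskip\noindent\textbf{3. Practical implications.} Linear values in self-attention do not slow estimation. Quadratic gating identifies experts that linear gating cannot. The single constraint $\operatorname{tr}A_i=0$ removes the slow gating rates.

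\medskip\noindent\textbf{Organization.} Section~\ref{sec:prelim} sets up the model and Section~\ref{sec:theory} states the results. Sections~\ref{sec:related} and~\ref{sec:discussion} discuss earlier work and limitations. Appendix~\ref{app:proofs} contains the proofs, except for an identifiability result proved in Appendix~\ref{app:ident}.

\medskip\noindent\textbf{Notation.} We write $[n]=\{1,\dots,n\}$. Gating matrices are symmetric and carry the operator norm. For a homogeneous polynomial $M$, put $\|M\|=\max_{\|x\|=1}|M(x)|$. The norm $\|\cdot\|_\infty$ is the supremum over the input ball $\mathcal X$. Constants in $\lesssim$ and $\asymp$ depend neither on the fitted parameters nor on $n$, and $\widetilde O_P$ hides logarithms. The standard normal distribution function is $\Phi$, so $\mathrm{GELU}(z)=z\Phi(z)$. Analytic means real analytic. We often use that a nonzero analytic function on $\R^d$ vanishes only on a null set.

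\section{Preliminaries}\label{sec:prelim}

\subsection{Self-Attention as an MoE}\label{sec:attention}
Let $x=(x_1,\dots,x_{N^*})$ be a sequence of tokens. One coordinate of the $i$-th row of self-attention is
\[
\sum_j\frac{\exp(x_i^\top Wx_j)}{\sum_l\exp(x_i^\top Wx_l)}\;w^\top x_j ,
\]
where $W$ is the query--key matrix and $w$ is a column of the value matrix. This is \eqref{eq:model} with $x^\top A_j^*x=x_i^\top Wx_j$ \cite[Proposition 2.1]{source}.

Let $k\ne0$ be a vector with $\sum_jk_j=0$. It is not a multiple of the $i$-th basis vector, so $x_i$ and $y=\sum_jk_jx_j$ are independent linear coordinates. The matrix $\sum_jk_jA_j^*$ represents the form $x_i^\top Wy$. Hence
\begin{equation}\label{eq:attrank}
\operatorname{rank}\Big(\sum_jk_jA_j^*\Big)=2\operatorname{rank}W.
\end{equation}

\subsection{Quadratic Gating MoE}
An atom is a tuple $(A,b,c,\eta)$ with $\eta\in\R^q$. We regard a mixing measure $G$ as a list of atoms, with repetitions allowed. Let $\M_N(\Theta)$ be the set of lists of at most $N$ atoms from a parameter set $\Theta$. The \emph{polynomial gate} is the one in \eqref{eq:model}, and the \emph{monomial gate} is the case $b_i=0$.

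We abbreviate $\E_i=\E(\cdot,\eta_i)$ and mark true quantities with a star. The \emph{pooled expert} of a set $V$ of atoms is
\[
\bar\E_V=\frac{\sum_{i\in V}g_i\E_i}{\sum_{i\in V}g_i},\qquad \bar\E_\emptyset=0 .
\]

\section{Convergence Analysis without Strong Identifiability}\label{sec:theory}

\subsection{Quadratic Polynomial Gate}
We observe $n$ i.i.d.\ pairs with $X_i\sim\mu$ and $Y_i=f_{G_*}(X_i)+\varepsilon_i$, where $\mathbb E[\varepsilon_i|X_i]=0$ and $\mathbb E[\varepsilon_i^2|X_i]\le\sigma^2$. The truth $G_*$ has $N^*\ge2$ atoms in $\Theta$. For a fixed $N\ge N^*$, the least squares estimator is
\[
\widehat G_n\in\operatorname*{arg\,min}_{G\in\M_N(\Theta)}\sum_{i=1}^n\big(Y_i-f_G(X_i)\big)^2 .
\]

\noindent\textbf{Universal assumption.} The following holds throughout.

\smallskip\emph{(A.1) The set $\Theta$ is compact. The law $\mu$ is supported in a closed ball $\mathcal X$ centered at the origin, and it dominates a positive multiple of Lebesgue measure on some ball $B_0$.}

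\begin{theorem}[Regression estimation rate]\label{thm:reg}
If $\E$ is analytic on $\R^d\times\R^q$, then $\mathbb E\|f_{\widehat G_n}-f_{G_*}\|_\infty^2\lesssim1/n$, uniformly in $G_*\in\Theta^{N^*}$.
\end{theorem}

The proof is in Appendix~\ref{app:reg}. To pass from $f_G$ to its components, we need to know that experts cannot imitate the gate.

\begin{definition}[Gate separation]\label{def:sep}
Let $\E$ be analytic on $\R^d\times\R^q$. Let $\mathcal H$ be the span of the functions $x^\nu e^{b^\top x}\partial_\eta^\gamma\E(x,\eta)$ over all $\nu,b,\gamma,\eta$, and let $\mathcal H_0$ be the span of those with $\gamma=0$. For an integer $\rho\ge0$, we call $\E$ \emph{$\rho$-separated} if a finite identity $\sum_ke^{x^\top B_kx}h_k(x)\equiv0$, with symmetric $B_k$, forces every $h_k\equiv0$ in both of these cases:
\begin{itemize}
\item[(S1)] $h_k\in\mathcal H_0$ and the $B_k$ are distinct;
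\item[(S2)] $h_k\in\mathcal H$ and $\operatorname{rank}(B_k-B_l)>\rho$ for $k\ne l$.
\end{itemize}
\end{definition}

The definition does not restrict linear relations inside $\mathcal H$. The next result, proved in Appendix~\ref{app:examples}, verifies it for whole architectures, with no exceptional weights.

\begin{proposition}[Examples]\label{prop:examples}
In both parts, all coefficients are analytic functions of $\eta$, for instance its coordinates.
\begin{itemize}
\item[(a)] Let $u_k=\varphi_k(z_k)$ for $k\in[L]$, where $z_k$ is affine in $(x,u_1,\dots,u_{k-1})$. Let each $\varphi_k$ be the identity, sigmoid, tanh, softplus, SiLU or Mish. Then any expert that is a polynomial in $(x,u_1,\dots,u_L)$ is $0$-separated.
\item[(b)] Any expert $p_0(x)+\sum_{r=1}^Lp_r(x)\Phi(\ell_r(x))$, with polynomials $p_r$ and affine functions $\ell_r$, is $2$-separated.
\end{itemize}
\end{proposition}

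Part (a) includes linear and polynomial experts, SwiGLU blocks, and feed-forward or residual networks of any depth and width. Part (b) includes two-layer GELU and GeGLU networks of any width.

\subsubsection{Gate-separated Experts}
For a $\rho$-separated expert we make two assumptions on the truth.

\smallskip\emph{(A.2) For every nonzero $k\in\mathbb Z^{N^*}$ with $\sum_jk_j=0$, the matrix $\sum_jk_jA_j^*$ has rank greater than $\rho$.}

\smallskip\emph{(A.3) The functions $\E_1^*,\dots,\E_{N^*}^*$ are pairwise distinct.}

\smallskip\noindent If $d>\rho$, assumption (A.2) excludes countably many null sets, so it holds for almost every gate. By \eqref{eq:attrank}, it holds for every attention row with $2\operatorname{rank}W>\rho$. For such a row, (A.3) means $w\ne0$.

\medskip\noindent\textbf{Voronoi loss.} An \emph{alignment} of $G$ adds one common triple to all the $(A_i,b_i,c_i)$, chosen so that $g_{i_0}=g_{j_0}^*$ for some $i_0,j_0$. There are finitely many alignments, and none changes $f_G$ or a pooled expert.

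After alignment, let $\V_j$ be the set of $i$ for which $A_j^*$ is the true matrix nearest to $A_i$, with ties broken by the smallest index. Put $m_j=|\V_j|$, $\Delta A_{ij}=A_i-A_j^*$ and $\Delta b_{ij}=b_i-b_j^*$. The relative error of the pooled gate is $R_j=\sum_{i\in\V_j}g_i/g_j^*-1$. Its homogeneous Taylor term of degree $k$ at the origin is
\[
M_{jk}(x)=\sum_{i\in\V_j}e^{c_i-c_j^*}\sum_{n_1+2n_2=k}\frac{(\Delta b_{ij}^\top x)^{n_1}(x^\top\Delta A_{ij}x)^{n_2}}{n_1!\,n_2!}-\mathbf 1_{\{k=0\}} .
\]
We define
\[
L_j=\sum_{k=0}^{2m_j}\|M_{jk}\|,\qquad
\Loss(G,G_*)=\min_{\text{alignments}}\ \sum_{j=1}^{N^*}\Big(L_j+\|\bar\E_{\V_j}-\E_j^*\|_\infty\Big).
\]
An empty cell has $L_j=1$. For a nonempty cell, $L_j$ controls the gating parameters as follows (see Appendix~\ref{app:param}).

\begin{proposition}\label{prop:param}
Let $G\in\M_N(\Theta)$ be aligned and let $\V_j\ne\emptyset$. Let $p_i\propto e^{c_i}$ be probability weights on $\V_j$, and set
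\[
\bar b_j=\sum_{i\in\V_j}p_ib_i,\qquad \bar A_j=\sum_{i\in\V_j}p_i\Big[A_i+\tfrac12(b_i-\bar b_j)(b_i-\bar b_j)^\top\Big].
\]
Let $\Pi_j$ be the orthogonal projection onto $\{b_i-\bar b_j:i\in\V_j\}^\perp$. Then, for $i\in\V_j$ and uniformly in $G_*\in\Theta^{N^*}$:
\begin{itemize}
\item[(a)] $\big|\sum_{i'\in\V_j}e^{c_{i'}}-e^{c_j^*}\big|+\|\Delta A_{ij}\|^{m_j}+\|\Delta b_{ij}\|^{2m_j}\lesssim L_j$;
\item[(b)] $\|\bar A_j-A_j^*\|+\|\bar b_j-b_j^*\|\lesssim L_j$;
\item[(c)] $\|\Pi_j\Delta A_{ij}\Pi_j\|^2+\|\Pi_j\Delta b_{ij}\|\lesssim L_j$.
\end{itemize}
\end{proposition}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\E$ be $\rho$-separated, assume (A.2) and (A.3), and let $N^*\le N\le2N^*-2$. Then
\[
\nmu{f_G-f_{G_*}}\asymp\Loss(G,G_*)\qquad\text{for all }G\in\M_N(\Theta),
\]
and consequently $\mathbb E\,\Loss(\widehat G_n,G_*)^2\lesssim1/n$. Both statements hold with common constants for all truths in a neighborhood of $G_*$ in $\Theta^{N^*}$.
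\end{theorem}

The proof is in Appendix~\ref{app:main}. In what follows, fitted parameters refer to a minimizing alignment.

The theorem shows that every pooled expert converges uniformly on $\mathcal X$ at rate $n^{-1/2}$, even when the weights of the true network are not identifiable. The pooled gating parameters $\bar A_j$ and $\bar b_j$ have the same rate. Individual gating parameters in a cell of size $m\ge2$ have the rates $n^{-1/(2m)}$ and $n^{-1/(4m)}$. By part (c), these improve to $n^{-1/4}$ and $n^{-1/2}$ on a subspace of codimension at most $m-1$.

\medskip\noindent\textbf{Sharpness.} In the examples below, $\Theta$ is taken large enough to contain the atoms used.

\smallskip\noindent\emph{(i) The rate is optimal.} Take Gaussian noise, and move $\eta_1^*$ until the first expert has changed by $n^{-1/2}$ in the supremum norm. The Kullback--Leibler divergence between the two samples is at most $1/(2\sigma^2)$. By Le Cam's two-point bound, no estimator has a faster rate uniformly near $G_*$.

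\smallskip\noindent\emph{(ii) Pooling is necessary.} Suppose the expert has a free output layer. Split a true atom into two atoms of half the weight, with experts $(1\pm\lambda)\E_j^*$. The regression function is unchanged. So the individual atoms of a cell are not determined, whether the expert is linear or not.

\smallskip\noindent\emph{(iii) The theorem fails for linear gating.} If $A_1^*=A_2^*$, then $\pi=g_1^*/(g_1^*+g_2^*)$ and $1-\pi$ are sigmoid units. Replacing $(\E_1^*,\E_2^*)$ by $(\E_1^*+\lambda(1-\pi),\,\E_2^*-\lambda\pi)$ leaves $f_{G_*}$ unchanged. Hence, under \emph{every} linear gate, two-layer sigmoid experts with an idle unit are not identifiable as functions. This is so even when the gate is known and $N=N^*$.

\smallskip\noindent\emph{(iv) The threshold $2N^*-2$ is sharp.} Take linear experts, and multiply the numerator and denominator of $f_{G_*}$ by $1/g_1^*+1/g_2^*$. Two of the $2N^*$ resulting gates equal $1$, and they merge into one atom with the linear expert $(\E_1^*+\E_2^*)/2$. The resulting $G$ has $2N^*-1$ atoms with distinct matrices. Thus $f_G=f_{G_*}$ while $\Loss(G,G_*)>0$. This is a variant of the replication construction in \cite{zhang}.

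\subsubsection{Single-neuron and ReLU Experts}
For a single neuron without an output weight, as in the active-attention of \cite{source}, the individual atoms do converge.

\begin{corollary}\label{cor:neuron}
In Theorem~\ref{thm:main}, let $\E(x,\eta)=\varphi(\beta_1^\top x+\beta_0)$ with $\eta=(\beta_1,\beta_0)$, where $\varphi$ is the sigmoid, tanh, softplus, SiLU or GELU. Suppose that every $\beta_{1j}^*\ne0$. Then
\[
\|\eta_i-\eta_j^*\|^{\min(m_j,2)}\lesssim\nmu{f_G-f_{G_*}}\qquad(i\in\V_j).
\]
\end{corollary}

Together with Proposition~\ref{prop:param}, this bounds every term of the loss $\Loss_1$ of \cite{source}, for experts that violate the hypothesis made there. ReLU networks are not analytic, but most of the conclusion survives for them.

\begin{corollary}\label{cor:relu}
Let $\E$ be a ReLU network of any fixed depth and width, with an affine output. Assume (A.2) with $\rho=0$ and $N^*\le N\le2N^*-2$. Suppose that the true experts are affine and pairwise distinct on some ball $B_1\subseteq B_0$. Then every $G\in\M_N(\Theta)$ has an alignment with
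\[
\sum_jL_j\lesssim\nmu{f_G-f_{G_*}}.
\]
Moreover, for each $\delta>0$ there is $C_\delta$ such that $|\bar\E_{\V_j}-\E_j^*|\le C_\delta\nmu{f_G-f_{G_*}}$ on $B_0$, outside a set of Lebesgue measure at most $\delta$ that may depend on $G$.
\end{corollary}

For Gaussian noise and bounded experts that are Lipschitz in $\eta$, \cite[Theorem 3.1]{source} gives $\nmu{f_{\widehat G_n}-f_{G_*}}=O_P(\sqrt{\log(n)/n})$. So the gating rates above hold for ReLU networks up to logarithms. Both corollaries are proved in Appendix~\ref{app:cors}.

\subsubsection{Arbitrary Over-specification}
Beyond the threshold, the fitted gates need not approach the true ones, but the truth can still be recovered from the fit. Let $\check N$ be the least $k$ for which $\min_{G\in\M_k(\Theta)}\|f_G-f_{\widehat G_n}\|_\infty\le n^{-1/4}$, and let $\check G_n$ attain this minimum for $k=\check N$.

\begin{theorem}\label{thm:anyN}
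Let $\E$ be $\rho$-separated, assume (A.2), and fix any $N\ge N^*$.
\begin{itemize}
\item[(a)] If $\rho=0$, then $\min_{V\ne\emptyset}\|\bar\E_V-\E_j^*\|_\infty\lesssim\nmu{f_G-f_{G_*}}$ for all $j$ and all $G\in\M_N(\Theta)$.
\item[(b)] If (A.3) holds, then $\mathbb P(\check N=N^*)\to1$ and $\Loss(\check G_n,G_*)=O_P(n^{-1/2})$. In particular, every individual expert function and aligned gating parameter of $\check G_n$ has rate $n^{-1/2}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:anyN}.

\subsection{Quadratic Monomial and Trace-free Gates}
Since $\Theta$ is an arbitrary compact set, the results above apply to constrained gates as well.

\begin{corollary}\label{cor:trace}
In Theorem~\ref{thm:main}, suppose that $b=0$ throughout $\Theta$, or that $\operatorname{tr}A=0$ throughout $\Theta$. Then
\[
\|\Delta A_{ij}\|^2+\|\Delta b_{ij}\|^2\lesssim\nmu{f_G-f_{G_*}}\qquad(i\in\V_j).
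\]
\end{corollary}

The proof is in Appendix~\ref{app:cors}. The first case extends the gating rate $n^{-1/4}$ of \cite[Theorem 3.7]{source} to linear and deep experts. The second gives that rate while keeping the linear term of the gate.

\subsection{Practical Implications}
\textbf{1. Linear values are statistically efficient.} An attention row with $W\ne0$ and $w\ne0$ satisfies (A.2) with $\rho=0$, and (A.3). Its experts are therefore estimated at rate $n^{-1/2}$. In this model, a value activation cannot improve the rate in $n$. The lower bound for linear experts in \cite[Theorem 3.4]{source} concerns individual over-fitted atoms, and is explained by the splitting in (ii).

\medskip\noindent\textbf{2. Quadratic gating has an advantage over linear gating.} By (iii), a network expert can absorb part of a linear gate. Theorem~\ref{thm:main} rules this out for a generic quadratic gate.

\medskip\noindent\textbf{3. It is enough to remove the trace.} The monomial gate gives up $d$ parameters per expert to reach the rate $n^{-1/4}$. The trace-free gate gives up one.

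\section{Related Work}\label{sec:related}
\textbf{Quadratic gating MoE.} The closest work is \cite{source}, which builds on the least squares analysis of linear softmax gates in \cite{nhr} and the Voronoi losses of \cite{manole}. Later papers treat sigmoid attention \cite{yan} and gated attention \cite{gated}, again through linear independence conditions on derivatives. A requirement that differences of gating matrices be distinct, related to (A.2), appears in \cite{gated}. The exponent $2m$ in Proposition~\ref{prop:param}(a) is due to \cite{zhang}, where it is derived from a sign-change bound for Gaussians \cite{kmv} and shown to be sharp. Qualitative identifiability has been obtained from the independence of exponentials for linearly gated ReLU experts \cite{lmc} and for attention \cite{feq}.

\medskip\noindent\textbf{Techniques.} The idea that merging redundant atoms restores parametric rates comes from finite mixtures \cite{guha,dendro}. Proposition~\ref{prop:examples}(a) is a real-variable analogue of Borel's theorem on sums of exponentials \cite{borel}. Analytic continuation was used to identify deep networks by Fefferman \cite{fefferman}. Testing an inequality on analytic arcs is the valuative criterion of singularity theory \cite{ljt}, and treating exponential sums as polynomials goes back to Ritt \cite{ritt27}. Rates without logarithms for analytic models are familiar from singular learning theory \cite{watanabe}. We include Theorem~\ref{thm:reg} because we need a uniform version.

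\section{Discussion}\label{sec:discussion}
Under a generic quadratic gate, the regression error splits, up to constants, into the errors of the pooled experts and finitely many moments of the fitted gates. This gives parametric rates for the network experts of Proposition~\ref{prop:examples}, with no condition on their weights other than (A.3).

\medskip\noindent\textbf{Limitations.} Our hypotheses are not formally weaker than those of \cite[Theorem 3.3]{source}. We require analytic, gate-separated experts, assumption (A.2), and a bound on $N$ for the equivalence. Examples (iii) and (iv) show that the last two cannot simply be removed. The constants come from compactness and depend on the architecture. For ReLU experts, the expert bound holds only outside a small set.

\medskip\noindent\textbf{Future directions.} We do not treat deep GELU networks or stacked MoE layers. It would also be useful to quantify how the constants depend on depth, width and dimension.

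\appendix
\section{Proof of Theoretical Results}\label{app:proofs}

Fix an integer $s>2N+d/2$, and let $H^s$ be the Sobolev space of order $s$ on $\mathcal X$. It is a Hilbert space, it embeds in $C^{2N}(\mathcal X)$, and $\|FF'\|_{H^s}\lesssim\|F\|_{H^s}\|F'\|_{H^s}$. We clear denominators by setting
\begin{equation}\label{eq:D}
D=\Big(\sum_ig_i\Big)\Big(\sum_lg_l^*\Big)(f_G-f_{G_*})=\sum_{i,l}g_ig_l^*(\E_i-\E_l^*).
\end{equation}
Parameters stay in a compact set, also after alignment. Hence nonempty sums of gates and their reciprocals are uniformly bounded in $H^s$. By (A.1), $\|D\|_{L_2(B_0)}\lesssim\nmu{f_G-f_{G_*}}$.

\subsection{A decoupling lemma}
We use the curve selection lemma \cite{loj} in the following form. Suppose a point lies in the closure of a set defined by finitely many strict analytic inequalities. Then there is an analytic arc $\gamma$, defined near $0$, such that $\gamma(0)$ is that point and $\gamma(t)$ lies in the set for small $t>0$.

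Let $u,v\ge0$ be analytic near $\xi^0$. Applying the lemma to $\{(\xi,\tau):\tau>0,\ u(\xi)<\tau v(\xi)\}$ at $(\xi^0,0)$ gives the following criterion.
\begin{quote}
\emph{Arc criterion.} If $v\lesssim u$ holds on no neighborhood of $\xi^0$, there is an analytic arc with $\xi(0)=\xi^0$ such that $v(\xi(t))>0$ and $u(\xi(t))/v(\xi(t))\to0$ as $t\downarrow0$.
\end{quote}

\begin{lemma}\label{lem:decouple}
Let $\E$ be analytic. For $\xi=(\lambda_k,B_k,b_k,\eta_k)_{k\in[K]}$ and $I\subseteq[K]$, put
\[
F_I(x;\xi)=\sum_{k\in I}\lambda_k\exp(x^\top B_kx+b_k^\top x)\,\E(x,\eta_k).
\]
Fix $\xi^0$ and a partition of $[K]$ into blocks $I$. Assume one of the following.
\begin{itemize}
\item[(a)] There is only one block.
\item[(b)] The expert is $\rho$-separated, $B_k^0$ has a constant value $B_I^0$ on each block, and $\operatorname{rank}(B_I^0-B_{I'}^0)>\rho$ for $I\ne I'$.
\end{itemize}
Then $\sum_I\|F_I\|_{H^s}\lesssim\|\sum_IF_I\|_{L_2(B_0)}$ for all $\xi$ in a neighborhood of $\xi^0$.
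\end{lemma}

\begin{proof}
Each $F_I$ extends holomorphically to a complex neighborhood of the compact set $\mathcal X\times\{\xi^0\}$. Hence
\[
u(\xi)=\Big\|\sum_IF_I\Big\|_{L_2(B_0)}^2\qquad\text{and}\qquad v(\xi)=\sum_I\|F_I\|_{H^s}^2
\]
are analytic near $\xi^0$. Suppose the claim fails, and take an arc from the arc criterion.

Expand $F_I(x;\xi(t))=\sum_{r\ge0}t^rF_{I,r}(x)$. For small $t$ the series converges in $H^s$, and each $F_{I,r}$ is analytic on $\R^d$. Since $v>0$ on the arc, there is a least $r$ for which some $F_{I,r}\not\equiv0$.

We claim that $\sum_IF_{I,r}\not\equiv0$. This is clear in case (a). In case (b), the chain rule gives $F_{I,r}=e^{x^\top B_I^0x}h_I$ with $h_I\in\mathcal H$, so it follows from (S2). Therefore
\[
\frac{u(\xi(t))}{v(\xi(t))}\longrightarrow\frac{\|\sum_IF_{I,r}\|_{L_2(B_0)}^2}{\sum_I\|F_{I,r}\|_{H^s}^2}>0,
\]
which is a contradiction.
\end{proof}

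\subsection{Proof of Theorem~\ref{thm:reg}}\label{app:reg}
Apply Lemma~\ref{lem:decouple}(a) to $D$, and cover the compact parameter set by finitely many neighborhoods. This gives, uniformly in $G$ and $G_*$,
\begin{equation}\label{eq:norms}
\|f_G-f_{G_*}\|_{H^s}\lesssim\nmu{f_G-f_{G_*}}.
\end{equation}
The evaluations $\delta_x$, $x\in\mathcal X$, are uniformly bounded in the Hilbert space dual to $H^s$. Let $Z_1$ and $Z_2$ be the dual norms of $n^{-1}\sum_i\varepsilon_i\delta_{X_i}$ and $n^{-1}\sum_i(\delta_{X_i}-\mu)$. Both are averages of independent centered vectors, so $\mathbb EZ_1^2+\mathbb EZ_2^2\lesssim1/n$.

Put $F=f_{\widehat G_n}-f_{G_*}$ and $\epsilon=\nmu F$. By the definition of least squares, $\sum_iF(X_i)^2\le2\sum_i\varepsilon_iF(X_i)$. With \eqref{eq:norms}, we get
\[
\epsilon^2\le2Z_1\|F\|_{H^s}+Z_2\|F^2\|_{H^s}\lesssim Z_1\epsilon+Z_2\epsilon^2 .
\]
Since $\epsilon$ is bounded, $\epsilon\lesssim Z_1+Z_2$. Finally, $\|F\|_\infty\lesssim\epsilon$ by \eqref{eq:norms}. \qed

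\subsection{Proof of Proposition~\ref{prop:examples}}\label{app:examples}
\textbf{Part (a). Step 1: An algebra of germs.} Let $\mathcal D_0$ be the set of germs at $t=+\infty$ of the form $H(y_1(t),\dots,y_p(t))$. Here $H$ is a real power series, convergent near $0$, with $H(0)=0$, and $y_r(t)=t^{k_r}e^{-\lambda_rt}$ with integers $k_r\ge0$ and reals $\lambda_r>0$.

The set $\mathcal D_0$ is closed under sums, products, differentiation, and substitution into convergent power series without constant term. It is also closed under multiplication by $t$: write $H=\sum_ry_rH_r$ and treat each $ty_r$ as a new variable. Hence $\mathcal D=\bigcup_{\lambda>0}e^{\lambda t}\mathcal D_0$ is an algebra that contains $\mathcal D_0$ and every $t^ke^{at}$.

We claim that
\begin{equation}\label{eq:asym}
\text{every nonzero germ in $\mathcal D$ is asymptotic to $Ct^ke^{at}$ for some $C\ne0$, $k$ and $a$.}
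\end{equation}
For large $t$, the series $H(y(t))$ converges absolutely. Only finitely many of its monomials have a decay exponent below any given bound. So it can be regrouped as $\sum_\lambda p_\lambda(t)e^{-\lambda t}$ with polynomials $p_\lambda$. If the germ is nonzero, there is a least $\lambda_0$ with $p_{\lambda_0}\ne0$. Taylor's theorem for $H$, at a sufficiently high order, gives $H(y(t))=p_{\lambda_0}(t)e^{-\lambda_0t}+o(e^{-\lambda_0t})$. This proves \eqref{eq:asym}.

\medskip\noindent\textbf{Step 2: Networks along rays.} Let $\mathcal A\subset\mathcal D$ consist of the germs $at+a_0+\delta(t)$ with $\delta\in\mathcal D_0$. Call an analytic $\varphi:\R\to\R$ \emph{admissible} if $\varphi(t)$ and $\varphi(-t)$ both lie in $\mathcal A$. Derivatives of admissible functions are admissible.

If $\varphi$ is admissible and $z=at+a_0+\delta\in\mathcal A$, then $\varphi(z)\in\mathcal A$. For $a=0$, expand $\varphi$ at $a_0$. For $a>0$, substitute $z$ into the representation of $\varphi(t)$, and note that for $\lambda>0$,
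\[
z^ke^{-\lambda z}=e^{-\lambda a_0}(at+a_0+\delta)^k\,e^{-\lambda at}\,e^{-\lambda\delta}\in\mathcal D_0 .
\]
For $a<0$, use $\varphi(-t)$ in the same way.

The identity is admissible. So are the sigmoid, tanh and softplus, by their expansions in powers of $e^{-t}$. SiLU and Mish are admissible because each is $z$ times a bounded admissible function, namely the sigmoid and $\tanh\circ\,\mathrm{softplus}$.

Fix $\eta$ and $v\in\R^d$. By induction on $k$, we have $z_k(tv)\in\mathcal A$, and so $\varphi_k^{(r)}(z_k(tv))\in\mathcal A$ for all $r\ge0$. Each $\partial_\eta^\gamma\E$ is a polynomial in $x$ and the functions $\varphi_k^{(r)}(z_k)$. Therefore $h(tv)\in\mathcal D$ for every $h\in\mathcal H$.

\medskip\noindent\textbf{Step 3: Independence.} Suppose that $\sum_ke^{x^\top B_kx}h_k\equiv0$ with distinct $B_k$ and nonzero $h_k\in\mathcal H$. Choose $v$, outside a null set, such that the numbers $v^\top B_kv$ are distinct and every $h_k(v)\ne0$. Each $t\mapsto h_k(tv)$ is then analytic and nonzero, so its germ at $+\infty$ is nonzero. By \eqref{eq:asym}, the term with the largest $v^\top B_kv$ dominates all the others along the ray. This is a contradiction, which proves (S1) and (S2) with $\rho=0$.

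\medskip\noindent\textbf{Part (b).} Let $\mathcal P_0$ be the span of the functions $x^\nu e^{b^\top x}$, and let $\mathcal P=\sum_Be^{x^\top Bx}\mathcal P_0$. By part (a) for $\E\equiv1$, this sum is direct. We first prove the following claim.
\begin{quote}
If $\ell_1,\dots,\ell_p$ are nonconstant affine functions, distinct up to sign, then $1,\Phi(\ell_1),\dots,\Phi(\ell_p)$ are linearly independent over $\mathcal P$.
\end{quote}
Restricting a supposed relation to a generic line reduces the claim to $d=1$. Let $\mathbb K$ be the fraction field of $\mathcal P$. It is closed under differentiation and contains each $\Phi'(\ell_r)$.

Among the nontrivial combinations $F=\sum_r\kappa_r\Phi(\ell_r)$ with $\kappa_r\in\mathbb K$ and $F\in\mathbb K$, take one with the fewest terms. After relabeling and scaling, $\kappa_1=1$. Differentiation shows that $\sum_r\kappa_r'\Phi(\ell_r)\in\mathbb K$. This combination is shorter, so all the $\kappa_r$ are constants. Thus $\sum_r\kappa_r\ell_r'e^{-\ell_r^2/2}$ has an elementary antiderivative.

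We now use Liouville's theorem \cite{ritt48}. Let $f_r$ and $q_r$ be rational functions, with the $q_r$ and their pairwise differences nonconstant. If $\sum_rf_re^{q_r}$ has an elementary antiderivative, then each $f_r$ equals $T_r'+q_r'T_r$ for some rational $T_r$.

The theorem applies because $(\ell_r-\ell_{r'})(\ell_r+\ell_{r'})$ is nonconstant for $r\ne r'$. It gives a rational $T$ with $T'-\ell_1\ell_1'T=\ell_1'$, a nonzero constant. A pole of $T$ would give the left side a pole, and a nonzero polynomial $T$ would give it positive degree. This contradiction proves the claim.

Now consider an identity $\sum_ke^{x^\top B_kx}h_k\equiv0$ as in Definition~\ref{def:sep}. Using $\Phi(-z)=1-\Phi(z)$, write $h_k=h_{k0}+\sum_rh_{kr}\Phi(\ell_r)$ for a common list $\ell_r$ as in the claim. Here $h_{kr}\in\mathcal P_0$ for $r\ge1$, and $h_{k0}\in\sum_{\beta\in\R^d}e^{-(\beta^\top x)^2/2}\mathcal P_0$. The claim gives $\sum_ke^{x^\top B_kx}h_{kr}\equiv0$ for each $r\ge0$. Hence $h_{kr}\equiv0$ for $r\ge1$.

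In case (S1) we have $h_{k0}\in\mathcal P_0$, so $h_{k0}\equiv0$ as well. In case (S2) with $\rho=2$, the matrices $B_k-\beta\beta^\top/2$ that belong to different $k$ never coincide. So again $h_{k0}\equiv0$. \qed

\subsection{Proof of Proposition~\ref{prop:param}}\label{app:param}
Write $m=m_j$ and $w_i=e^{c_i-c_j^*}$. These weights lie in a fixed compact subset of $(0,\infty)$. For a unit vector $x$, put $\alpha_i=x^\top\Delta A_{ij}x$ and $\beta_i=\Delta b_{ij}^\top x$.

\medskip\noindent(a) The first term equals $e^{c_j^*}|M_{j0}|$. For the others we use \cite[Theorem 2.2]{zhang}: if all $w_i>0$ and real numbers $\alpha_i,\beta_i$ satisfy
\[
E_k(w,\alpha,\beta):=\sum_{i=1}^mw_i\sum_{n_1+2n_2=k}\frac{\beta_i^{n_1}\alpha_i^{n_2}}{n_1!\,n_2!}=0\qquad(1\le k\le2m),
\]
then $\alpha=\beta=0$. The result is stated there for $m\ge2$, and it is immediate for $m=1$.

Let $t=\max_i\max(|\beta_i|,|\alpha_i|^{1/2})$. By compactness, $\sum_{k=1}^{2m}|E_k|$ is bounded away from zero on $\{t=1\}$. For $t>0$ and $k\ge1$ we have $M_{jk}(x)=t^kE_k(w,\alpha/t^2,\beta/t)$. Since $t$ is bounded, $t^{2m}\lesssim L_j$. Now maximize over $x$.

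\medskip\noindent(b) This follows from the identities
\[
M_{j1}(x)=\Big(\sum_iw_i\Big)(\bar b_j-b_j^*)^\top x,\qquad
M_{j2}(x)=\Big(\sum_iw_i\Big)\Big[x^\top(\bar A_j-A_j^*)x+\tfrac12\big((\bar b_j-b_j^*)^\top x\big)^2\Big].
\]

\noindent(c) We have $\Pi_j\Delta b_{ij}=\Pi_j(\bar b_j-b_j^*)$, which is controlled by (b). For $m=1$, part (b) also controls $\Delta A_{ij}$. For $m\ge2$, the loss $L_j$ includes $M_{j4}(x)=\sum_iw_i(\alpha_i^2/2+\alpha_i\beta_i^2/2+\beta_i^4/24)$. Hence
\begin{equation}\label{eq:fourth}
\max_i\alpha_i^2\lesssim L_j+\max_i\beta_i^2 .
\end{equation}
For $x$ in the range of $\Pi_j$, we have $\beta_i^2\lesssim|\beta_i|\lesssim L_j$, and the claim follows. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The bound in expectation follows from the equivalence and Theorem~\ref{thm:reg}. We prove the two halves of the equivalence.

\medskip\noindent\textbf{Upper bound.} Take a minimizing alignment. If some cell is empty, then $\Loss\ge1$, and the bound holds because regression functions are uniformly bounded.

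Otherwise, let $t_j=\max_{i\in\V_j}\max(\|\Delta b_{ij}\|,\|\Delta A_{ij}\|^{1/2})$. On $\mathcal X$, the Taylor terms of $R_j$ of degree above $2m_j$ sum to $O(t_j^{2m_j+1})$. Proposition~\ref{prop:param}(a) then gives $\|R_j\|_\infty\lesssim L_j$. The bound follows from the identity
\[
\Big(\sum_ig_i\Big)(f_G-f_{G_*})=\sum_jg_j^*\Big[(1+R_j)(\bar\E_{\V_j}-\E_j^*)+R_j(\E_j^*-f_{G_*})\Big].
\]

\noindent\textbf{Lower bound.} Suppose that no neighborhood and constant work. Then there are $G_n\in\M_N(\Theta)$ and $G_{*n}\to G_*$ such that
\begin{equation}\label{eq:contra}
\Loss(G_n,G_{*n})>n\epsilon_n,\qquad\epsilon_n:=\nmu{f_{G_n}-f_{G_{*n}}}.
\end{equation}
Since $\Loss$ is bounded, $\epsilon_n\to0$.

\medskip\noindent\textbf{Step 1: Alignment.} Along a subsequence, $G_n$ has a fixed number of atoms and converges to some $G_0$. Then $f_{G_0}=f_{G_*}$ on $B_0$, and hence on $\R^d$ by analyticity. By Proposition~\ref{prop:ident}, the set of matrices of $G_0$ is a translate of $\{A_1^*,\dots,A_{N^*}^*\}$.

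This splits the atoms into $N^*$ nonempty groups $\V_j$. Since $N<2N^*$, some group is a singleton, say $\V_{j_0}=\{i_0\}$. Align $G_n$ with $G_{*n}$ at $(i_0,j_0)$. The aligned parameters converge, and $A_i^n\to A_j^*$ for $i\in\V_j$. For large $n$, the groups are therefore the Voronoi cells, and $R_{j_0}\equiv0$. From now on we omit $n$ from the atoms, and starred functions refer to $G_{*n}$.

\medskip\noindent\textbf{Step 2: The experts.} Put $S_j=\sum_{i\in\V_j}g_i(\E_i-\E_j^*)$. Assign the term $(i,l)$ of \eqref{eq:D} with $i\in\V_j$ to the unordered pair $\{j,l\}$. The resulting blocks are
\begin{align}
D_{jj}&=g_j^*S_j,\nonumber\\
D_{jl}&=g_l^*S_j+g_j^*S_l+g_j^*g_l^*(\E_j^*-\E_l^*)(R_j-R_l)\qquad(j\ne l).\label{eq:Djl}
\end{align}
In the block $\{j,l\}$, every quadratic exponent tends to $A_j^*+A_l^*$. By (A.2), the limits for two different blocks differ by a matrix of rank greater than $\rho$. Lemma~\ref{lem:decouple}(b) gives $\|D_{jl}\|_{H^s}\lesssim\epsilon_n$ for all $j,l$. Taking $l=j$, we obtain
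\begin{equation}\label{eq:experts}
\|\bar\E_{\V_j}-\E_j^*\|_\infty\lesssim\|S_j\|_\infty\lesssim\epsilon_n .
\end{equation}

\noindent\textbf{Step 3: The gates.} Let $j\ne j_0$ and $h_n=\E_j^*-\E_{j_0}^*$. By \eqref{eq:Djl} with $l=j_0$ and by \eqref{eq:experts}, $\|h_nR_j\|_\infty\lesssim\epsilon_n$. Lemma~\ref{lem:decouple}(a) for $\E\equiv1$ gives $\|R_j\|_{H^s}\lesssim\|R_j\|_{L_2(B_0)}$. Split $B_0$ according to whether $|h_n|\ge\delta$. With $C$ independent of $\delta$ and $n$, this yields
\[
\|R_j\|_{H^s}^2\le C\delta^{-2}\epsilon_n^2+C\,\mathrm{Leb}\{x\in B_0:|h_n(x)|<\delta\}\;\|R_j\|_{H^s}^2 .
\]
By (A.3), $h_n$ converges uniformly on $B_0$ to a nonzero analytic function $h$. For large $n$, the set in the display is contained in $\{x\in B_0:|h(x)|<2\delta\}$, whose measure tends to $0$ with $\delta$. Fix $\delta$ so small that the last term can be absorbed. Then $\|R_j\|_{H^s}\lesssim\epsilon_n$.

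Since $H^s$ embeds in $C^{2N}(\mathcal X)$, it follows that $L_j\lesssim\epsilon_n$. Together with \eqref{eq:experts} and $L_{j_0}=0$, this contradicts \eqref{eq:contra}. \qed

\subsection{Proofs of the corollaries}\label{app:cors}

\begin{proof}[Proof of Corollary~\ref{cor:neuron}]
Write $\ell_i$ and $\ell^*$ for the affine functions with coefficients $\eta_i$ and $\eta_j^*$. We first record two properties of the five activations.

\smallskip\emph{(P1) The function $\varphi''/\varphi'$ is not rational.} Indeed, it is nonconstant and tends to a constant at least exponentially fast at $+\infty$.

\smallskip\emph{(P2) If $\ell^*$ is nonconstant and $\varphi(\ell^*)=\sum_iw_i\varphi(\ell_i)$, with $w_i>0$ and $\sum_iw_i=1$, then every $\ell_i=\ell^*$.}

To prove (P2), we check that the functions $\varphi(\ell)$, for nonconstant $\ell$ distinct up to sign, are independent modulo affine functions. For GELU this follows from the claim in Appendix~\ref{app:examples}. In the other cases, $\varphi''$ is meromorphic, with poles exactly at the odd multiples of $\mathrm i\pi$ (of $\mathrm i\pi/2$ for tanh). Restrict a relation to a generic line and differentiate twice. Among the terms present, take one with the largest absolute slope. Its pole nearest the real axis belongs to no other term, which is impossible.

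Let $w_\pm$ be the total weight of the $\ell_i$ equal to $\pm\ell^*$. For the sigmoid and tanh, $\varphi(-z)+\varphi(z)$ is constant, so $w_+-w_-=1$. For the other three, $\varphi(-z)=\varphi(z)-z$, so $w_++w_-=1$ and then $w_-\ell^*\equiv0$. In both cases $w_+=1$, which proves (P2).

\smallskip Now suppose that the corollary fails along a sequence. Pass to a subsequence on which the cell $\V_j$ is fixed and its parameters converge. Put $\kappa=\min(m_j,2)$ and
\[
S=\sum_{i\in\V_j}\frac{g_i}{g_j^*}\big(\varphi(\ell_i)-\varphi(\ell^*)\big),\qquad u=\|S\|_{L_2(B_0)}^2,\qquad v=\Big(\sum_{i\in\V_j}\|\eta_i-\eta_j^*\|^2\Big)^\kappa .
\]
By Theorem~\ref{thm:main}, $\Loss\to0$ and $u/v\to0$. By Proposition~\ref{prop:param}(a), $g_i/g_j^*$ tends to a constant $w_i>0$, with $\sum_iw_i=1$. Then (P2) gives $\eta_i\to\eta_j^*$.

The arc criterion provides an analytic arc from the limit point along which $v>0$ and $u/v\to0$. On this arc, write $\ell_i-\ell^*=t^r\zeta_i+O(t^{r+1})$, with $r\ge1$ and affine functions $\zeta_i$ that are not all zero. Then $v\asymp t^{2\kappa r}$.

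If $\kappa=1$, the coefficient of $t^r$ in $S$ is $\zeta_i\varphi'(\ell^*)\not\equiv0$. If $\kappa=2$, the coefficient of $t^{2r}$ is
\[
P\,\varphi'(\ell^*)+\tfrac12\Big(\sum_iw_i\zeta_i^2\Big)\varphi''(\ell^*)
\]
for some polynomial $P$. It is nonzero by (P1), applied on a generic line. In both cases $u\gtrsim t^{2\kappa r}$, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:relu}]
Let $B$ be $B_0$ or $B_1$. The activation patterns of the fitted and true networks divide $B$ into a bounded number of convex regions. On each region, all experts are affine with uniformly bounded coefficients.

Call a ball \emph{good} if it lies in a single region. A convex subset of $B$ has surface area at most that of $B$. So the points of $B$ that are not centers of good balls of radius $r$ have measure $O(r)$, uniformly in $G$. Moreover, every ball of radius $r$ in $B$ contains a member of a fixed finite family $\mathcal F_r$ of balls of radius $r/2$ in $B$.

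First take $B=B_1$ and $r$ small. Every $G$ then has a good ball in $\mathcal F_r$. Apply Theorem~\ref{thm:main} to linear experts, with the uniform law on each member of $\mathcal F_r$. Since the cells and the $L_j$ depend only on the gates, this proves the first claim.

Next take $B=B_0$, with $r$ so small that the exceptional measure is at most $\delta$. Given a good ball in $\mathcal F_r$, replace every expert by the affine function that it equals on that ball. It suffices to bound the pooled error of these affine experts on $\mathcal X$ by a multiple of $\nmu{f_G-f_{G_*}}$.

Suppose that this fails along a sequence. Pass to a subsequence with a fixed ball, fixed cells and convergent coefficients. The regression error tends to zero. By the first claim and Proposition~\ref{prop:param}(a), the cells are nonempty and $\Delta A_{ij}\to0$. Step 2 of Appendix~\ref{app:main} does not use (A.3), so it applies to the affine experts on this ball. It yields \eqref{eq:experts}, which is a contradiction.
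\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:trace}]
Alignment preserves both constraints. Singleton cells are covered by Proposition~\ref{prop:param}(b). For the other cells, by \eqref{eq:fourth} it suffices to show that $\|\Delta b_{ij}\|^2\lesssim L_j$. This is trivial when $b=0$. In the trace-free case, the matrix of the quadratic form $M_{j2}$ has trace $\frac12\sum_ie^{c_i-c_j^*}\|\Delta b_{ij}\|^2$, and this trace is at most $d\,L_j$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:anyN}}\label{app:anyN}
(a) Suppose that the bound fails for some $j$ along a sequence $G_n$. We may assume that $G_n$ converges, with limiting matrices $A_i^0$.

The additive group generated by all $A_i^0$ and $A_l^*$ is finitely generated and torsion-free, so we identify it with $\mathbb Z^p\subset\R^p$. By (A.2), the $A_l^*$ are affinely independent in $\R^p$. Choose a linear functional $y$ that is maximized over the $A_l^*$ only at $A_j^*$, and is injective on the set $\{A_i^0\}$. Let $V$ be the set of indices that maximize $y(A_i^0)$.

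Group the terms of \eqref{eq:D} by the value of $A_i^0+A_l^*$. The block on which $y$ is largest is exactly $g_j^*\sum_{i\in V}g_i(\E_i-\E_j^*)$. Lemma~\ref{lem:decouple}(b) with $\rho=0$ gives $\|\bar\E_V-\E_j^*\|_\infty\lesssim\nmu{f_{G_n}-f_{G_*}}$, which is a contradiction.

\medskip\noindent(b) We use Theorem~\ref{thm:main} with $N=N^*$. A list $G$ with fewer than $N^*$ atoms has an empty cell, so $\|f_G-f_{G_*}\|_\infty$ is bounded away from zero.

By Theorem~\ref{thm:reg}, $\|f_{\widehat G_n}-f_{G_*}\|_\infty\le n^{-1/4}$ with probability tending to one. On this event and for large $n$, we have $\check N=N^*$ and
\[
\|f_{\check G_n}-f_{G_*}\|_\infty\le2\|f_{\widehat G_n}-f_{G_*}\|_\infty .
\]
Hence $\Loss(\check G_n,G_*)=O_P(n^{-1/2})$. When $\Loss<1$, all cells are singletons, and Proposition~\ref{prop:param} gives the last assertion. \qed

\section{Identifiability of the Gating Matrices}\label{app:ident}

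\begin{proposition}\label{prop:ident}
Let $\E$ be $\rho$-separated and assume (A.2) and (A.3). Suppose that $G$ has at most $2N^*-2$ atoms and that $f_G\equiv f_{G_*}$. Then the set $T=\{A_i\}$ is a translate of $\{A_1^*,\dots,A_{N^*}^*\}$.
\end{proposition}

\begin{proof}
\textbf{Step 1: Reduction to Laurent polynomials.} Put $u_i(x)=\exp(b_i^\top x+c_i)$. Since $D\equiv0$, condition (S1) gives, for each matrix $B$,
\begin{equation}\label{eq:coeff}
\sum_{(i,l):\,A_i+A_l^*=B}u_iu_l^*(\E_i-\E_l^*)\equiv0 .
\end{equation}
By (A.3) and analyticity, there is a point $x_0$ at which the numbers $h_l=\E_l^*(x_0)$ are distinct.

Identify the group generated by all $A_i$ and $A_l^*$ with $\mathbb Z^p\subset\R^p$, and write $a_l$ for the image of $A_l^*$. By (A.2), these integer vectors satisfy no integer affine relation, so they are affinely independent. In the ring of real Laurent polynomials in $p$ variables, set
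\[
Q=\sum_iu_i(x_0)z^{A_i},\qquad P=\sum_iu_i(x_0)\E_i(x_0)z^{A_i},
\]
and define $Q_*$ and $P_*$ in the same way. Then \eqref{eq:coeff} gives $PQ_*=P_*Q$. Since $u_i>0$, the support of $Q$ is $T$, and it contains the support of $P$.

\medskip\noindent\textbf{Step 2: Coprimality.} Let $F$ divide both $P_*$ and $Q_*$. For each $j$, it divides $P_*-h_jQ_*$, whose support is $\{a_l:l\ne j\}$. Newton polytopes add under multiplication. So any difference of two exponents of $F$ has the form $\sum_l\lambda_la_l$, with $\sum_l\lambda_l=0$ and $\lambda_j=0$.

By affine independence, $\lambda$ does not depend on $j$, and so $\lambda=0$. Thus $F$ is a monomial, which is a unit. By unique factorization,
\[
Q=UQ_*\qquad\text{and}\qquad P=UP_*
\]
for some Laurent polynomial $U\ne0$. Let $S$ be its support. If $|S|=1$, we are done. We assume that $|S|\ge2$ and show that $|T|\ge2N^*-1$.

\medskip\noindent\textbf{Step 3: Counting terms.} A point with exactly one representation $s+a_j$, $s\in S$, clearly lies in $T$. So does a point with exactly two, say $s+a_j=s'+a_l$. Indeed, its coefficients in $Q$ and $P$ are $\alpha+\alpha'$ and $\alpha h_j+\alpha'h_l$ with $\alpha,\alpha'\ne0$. They cannot both vanish, because $h_j\ne h_l$.

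Let $C_j$ be the nonempty open cone of linear functionals $y$ with $y(a_j)>y(a_l)$ for all $l\ne j$. Let $S_j$ be the set of points that are the unique maximizer over $S$ of some $y\in C_j$. Functionals that are injective on $S$ are dense, so $S_j\ne\emptyset$. For $s\in S_j$, the point $s+a_j$ has a unique representation. This gives $\sum_j|S_j|$ distinct points of $T$.

Let $J$ be the set of $j$ for which $S_j$ is a single point $s_j$. If $J$ is empty, then $|T|\ge2N^*$. Otherwise, note that for $j\in J$, density implies that $s_j$ maximizes every functional in the closure of $C_j$. Fix $j\in J$, and let $l\in J\setminus\{j\}$.

We first show that $s_j\ne s_l$. By affine independence, there is $y_0\in C_j$ with $-y_0\in C_l$. For large $K$, any functional $y$ is the sum of $y+Ky_0\in C_j$ and $-Ky_0\in C_l$. So if $s_j=s_l$, this point would maximize every functional over $S$, contrary to $|S|\ge2$.

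Next, choose $y$ whose maximizers among the $a_k$ are exactly $a_j$ and $a_l$. It lies in the closure of $C_j$, so $s_j+a_l$ maximizes $y$ over $S+\{a_1,\dots,a_{N^*}\}$. Every representation of this point therefore uses $a_j$ or $a_l$. There are at most two, so $s_j+a_l\in T$.

This point was not counted before, because the earlier points have unique representations and $s_j\notin S_l$. Different $l$ give different points. Hence
\[
|T|\ge2(N^*-|J|)+|J|+(|J|-1)=2N^*-1,
\]
which contradicts the bound on the number of atoms.
\end{proof}

\end{document}
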